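# On the Price of Convexifying a γ-Convex Structured Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a function $F$ of $k$ variables differ by at most $\gamma$ from an unknown smooth strongly convex function with condition number $\kappa$. We ask how closely $F$ can be approximated by a convex function, each value of which is computed from $N$ values of $F$. For all $N$ above a polynomial threshold, the least possible uniform error is shown to be $\gamma(1+k\ln\kappa/\ln N)$, up to absolute constants. The upper estimate is attained by a randomized algorithm using at most $N$ operations. The lower estimate holds for all adaptive randomized procedures, even those which only halve the defect of convexity. In particular, convexification is less accurate than minimization, and averaging is exponentially suboptimal in its dependence on $\kappa$.

**Key words.** Global optimization, approximately convex functions, convexification, smoothing, local filters, information complexity.

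## 1. Introduction

Consider the problem

$$F(x)\to\inf_{x\in E_k},\tag{1}$$

where $E_k$ is $k$-dimensional Euclidean space and only the values of $F$ are available. Let $B_R$ be the ball of radius $R$ about the origin. We study the γ-convex structured problems of Zavriev [1].

DEFINITION 1.1. The class $\mathcal F=\mathcal F(k,l,L,\gamma,R)$ consists of the Borel functions $F$ such that $|F-\phi|\le\gamma$ on $E_k$ for some $l$-strongly convex function $\phi$ with $L$-Lipschitz gradient and with minimizer in $B_R$. We call $\phi$ a *skeleton* of $F$ and put $\kappa=L/l$. □

Two approaches to (1) are compared in [1]. The first replaces $F$ by a convex approximation and passes it to a convex solver. Zavriev sets it aside because the natural candidate, the average of $F$ over a cube, is of doubtful convexity and is hard to evaluate. The second applies a stable descent method to $F$ itself. In this way he reaches the error $2\gamma(k\kappa+1)$.

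The second approach is now well understood. Randomized methods reach the errors $O(k\gamma)$ [2] and $O(\gamma\sqrt{k\kappa})$ [5, Proposition IV.3] with polynomially many evaluations, and lower estimates are given in [3–5].

Here we determine what the first approach can achieve. A good convex approximation always exists, namely the skeleton, so the question is whether one can be evaluated. We use the notion of a local filter, due to Saks and Seshadhri [6].

DEFINITION 1.2. An *$N$-point filter* is a measurable procedure which receives $x\in B_R$ and a random seed, evaluates $F$ at no more than $N$ adaptively chosen points of $E_k$, and returns a number $G(x)$. The seed is the same for all $x$, and nothing else is shared between calls. The filter *convexifies with distortion $D$* if for every $F\in\mathcal F$, with probability at least $1-1/N$, the function $G$ is convex on $B_R$ and $|G-F|\le D$ on $B_R$. The infimum of such $D$ over all $N$-point filters is denoted by $D^*(N)$. □

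Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

THEOREM 1.3. *Let $k\ge11$, $\;lR^2\ge C\gamma k^2\ln(2\kappa)$ and $N\ge\big(k\ln(\kappa+lR^2/\gamma)\big)^C$. Then*

$$c\gamma\Big(1+\frac{k\ln\kappa}{\ln N}\Big)\le D^*(N)\le C\gamma\Big(1+\frac{k\ln\kappa}{\ln N}\Big).\tag{2}$$

*The upper estimate is attained by a filter performing at most $N$ operations per call. The lower estimate remains valid if convexity of $G$ is weakened to*

$$G\Big(\frac{x+y}2\Big)\le\frac{G(x)+G(y)}2+\gamma\qquad\forall x,y\in B_R.\tag{3}$$

Operations are counted in real arithmetic, including elementary functions, rounding, and reading a uniform or Gaussian variable from the seed.

The main consequences are as follows.

(i) Convexification is less accurate than minimization. For $\kappa=2$ and polynomial budgets the distortion has order $\gamma k/\ln k$, whereas (1) can be solved with error $O(\gamma\sqrt k)$. As $\kappa\to\infty$ with $N$ polynomial in $\ln\kappa$, the distortion is unbounded even in fixed dimension, whereas the error in [2] does not depend on $\kappa$.

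(ii) The function $F$ itself satisfies (3) with $2\gamma$ in place of $\gamma$. So halving this defect costs as much as removing it.

(iii) The best averaging kernel has distortion of order $\gamma k\kappa$ (Proposition 2.1). A nonlinear filter replaces $\kappa$ by $\ln\kappa$.

The closest earlier result is that of Kerger, Molinaro, Jiang and Basu [9]. They convert inexact values and subgradients into exact ones for a nearby convex function. Their procedure stores its previous answers, and its error bound grows linearly with the number of calls. Reconstruction of convexity in dimensions two and three, with a different error measure, is studied in [7]. Lower estimates for Lipschitz and monotone filters on the discrete cube are proved in [8].

Section 2 studies a logarithmic Laplace transform of $F$, using its self-concordance as Bubeck and Eldan [10] do for the entropic barrier. Section 3 builds the filter. Section 4 introduces our method for lower estimates, a chain of locally indistinguishable problems, and applies it for bounded $\kappa$. That application hides a direction by concentration on the sphere, as in [3–5]. Section 5 obtains the factor $\ln\kappa$ from a different, multiscale construction.

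## 2. Averaging and the Logarithmic Laplace Transform

We first confirm the doubt expressed in [1].

PROPOSITION 2.1. (1) *For every $\alpha>0$ there is $F\in\mathcal F$ whose average over $x+[-\alpha,\alpha]^k$ has several local minima.*

(2) *Let $Y$ be a centred random vector of finite variance such that $\mathbb EF(x+Y)$ is convex on $B_R$ for all $F\in\mathcal F$. Then $\mathbb EF(Y)-F(0)\ge\gamma k\kappa/4$ for some $F\in\mathcal F$.*

*Proof.* (1) Take $F=l|x|^2/2+\gamma\sin tx_1$ with $\sin t\alpha=1$ and $t$ large. The first partial derivative of the average is $lx_1+(\gamma/\alpha)\cos tx_1$, and the others are $lx_i$.

(2) Take $F=l|x|^2/2+\gamma\cos(t\langle e,x\rangle+\tau)$ with $|e|=1$ and $t^2=2l/\gamma$. Convexity at the origin for all $\tau$ gives $|\mathbb E\exp(it\langle e,Y\rangle)|\le1/2$. Hence $\mathbb E\langle e,Y\rangle^2\ge\gamma/(2l)$. Now take $F=L|x|^2/2$. □

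The Gaussian kernel with covariance $(\gamma/l)I$ attains this order.

Fix $s\ge1$ and $0<\delta<1/2$. In the rest of this section and in Section 3 we multiply $F$ by $s/\gamma$ and rescale $x$, so that

$$l=1,\qquad L=\kappa,\qquad |F-\phi|\le s.$$

The rescaled radius is again denoted by $R$. Put $A=e^{2s}$. A quantity is called *moderate* if it is at most $\big(kA\ln(2+\kappa+R)\ln(2/\delta)\big)^C$.

We use two facts about a log-concave probability density $\mu$. Every linear functional $X$ satisfies $\mathbb E(X-\mathbb EX)^4\le C(\operatorname{Var}X)^2$ [11]. Every smooth $u$ satisfies $\operatorname{Var}u\le C\operatorname{tr}\operatorname{Cov}(\mu)\,\mathbb E|\nabla u|^2$ [12]. If $\pi$ is a probability density with $A^{-1}\mu\le\pi\le A\mu$, then variances under $\pi$ and $\mu$ agree up to the factor $A$. Hence, with $M=CA^{3/2}$,

$$\mathbb E_\pi(X-\mathbb E_\pi X)^4\le M^2(\operatorname{Var}_\pi X)^2,\qquad \operatorname{Var}_\pi u\le M^2\operatorname{tr}\operatorname{Cov}(\pi)\,\mathbb E_\pi|\nabla u|^2.\tag{4}$$

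Set

$$\Lambda(p)=\ln\int e^{\langle p,y\rangle-F(y)}dy,\qquad \Lambda^*(x)=\max_p\big(\langle p,x\rangle-\Lambda(p)\big).$$

The gradient $m(p)$ and the Hessian $\Sigma(p)$ of $\Lambda$ are the mean and covariance of the density $\pi_p\propto e^{\langle p,\cdot\rangle-F}$. This density is within the factor $A$ of $\mu_p\propto e^{\langle p,\cdot\rangle-\phi}$. Write

$$\|u\|_p^2=\langle\Sigma(p)u,u\rangle,\qquad d(q,p)=\Lambda(q)-\Lambda(p)-\langle m(p),q-p\rangle .$$

LEMMA 2.2. (1) *With $c_0=\frac k2\ln2\pi-\frac k4\ln\kappa$ we have $|\Lambda^*+c_0-\phi|\le s+\frac k4\ln\kappa$.*

(2) *$(A\kappa)^{-1}I\le\Sigma(p)\le AI$.*

(3) *Let $t=\|q-p\|_p$. Then $d(q,p)\ge\frac18\min(t^2,t/M)$. If $t\le1/M$, then*

$$(1-Mt/2)^2\Sigma(p)\le\Sigma(q)\le(1-Mt/2)^{-2}\Sigma(p),\qquad |d(q,p)-t^2/2|\le CMt^3 .$$

*Proof.* (1) The function $\phi(y)-\langle p,y\rangle+\phi^*(p)$ lies between $|y-y_p|^2/2$ and $\kappa|y-y_p|^2/2$, where $y_p$ is its minimizer. Therefore

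$$\tfrac k2\ln(2\pi/\kappa)-s\le\Lambda-\phi^*\le\tfrac k2\ln2\pi+s.$$

Pass to conjugates.

(2) The Cramér–Rao and Brascamp–Lieb [13] inequalities give $\kappa^{-1}I\le\operatorname{Cov}(\mu_p)\le I$.

(3) The third derivative of $\Lambda$ is a third central moment, so (4) gives $|D^3\Lambda(p)[u,u,w]|\le M\|u\|_p^2\|w\|_p$. The comparison of Hessians is the standard consequence of this inequality [14, Theorem 2.1.1]. Integrating it gives both estimates of $d$ for $t\le1/M$. Convexity extends the lower one to larger $t$. □

Let $p(x)=\nabla\Lambda^*(x)$ and $P=2\kappa(2R+1)+4s+k\ln\kappa$. For $x\in B_R$, part (1) gives

$$|p(x)|\le\max_{|e|=1}\big(\Lambda^*(x+e)-\Lambda^*(x)\big)\le P/2.$$

The next lemma combines known sampling techniques: the treatment of nearly log-concave densities [2, 15], annealing [16], and the proximal sampler [17, 18]. We prove it because the cost must depend on $\kappa$ only through $\ln\kappa$.

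LEMMA 2.3. *Let $0<\eta<1/2$ with $1/\eta$ moderate. There is a procedure of moderate cost which computes $\hat\Lambda(p),\hat m(p),\hat\Sigma(p)$ from $p$ and a seed. With probability at least $1-\delta/2$, simultaneously for all $|p|\le P$ and all $u$,*

$$|\hat\Lambda(p)-\Lambda(p)|\le\eta,\quad|\langle\hat m(p)-m(p),u\rangle|\le\eta\|u\|_p,\quad(1-\eta)\Sigma(p)\le\hat\Sigma(p)\le(1+\eta)\Sigma(p).\tag{5}$$

*Proof. Step 1: a path of densities.* Fix $p$. Put

$$Q(y)=\frac{|y|^2}{32P^2},\qquad V=F-\langle p,\cdot\rangle-Q,\qquad\bar V=\phi-\langle p,\cdot\rangle-Q.$$

For $0\le\beta\le1$ the density $\pi^\beta\propto e^{-Q-\beta V}$ is within the factor $A$ of the log-concave density $\mu^\beta\propto e^{-Q-\beta\bar V}$. Here $\pi^0$ is Gaussian and $\pi^1=\pi_p$.

The minimizer $y'$ of $\bar V$ satisfies $|y'|\le4P$. Put $\bar V_0=\bar V-\bar V(y')$ and $Z(\beta)=\int e^{-Q-\beta\bar V_0}$. For $\beta>0$, integration by parts under $\mu^\beta$ and convexity give

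$$k=\mathbb E\langle\nabla(Q+\beta\bar V_0)(Y),Y-y'\rangle\ge\beta\,\mathbb E\bar V_0(Y)-\tfrac12 .$$

Thus $Z(\beta)$ decreases and $\beta^{k+1}Z(\beta)$ increases. Since $0\le\bar V_0\le\kappa|y-y'|^2/2$, we also have $Z(\pm\beta_1)/Z(0)\in[\frac12,2]$ for $\beta_1=c/(k\kappa P^2)$.

Put $\beta_0=0$ and $\beta_{j+1}=\min(1,(1+\frac1{2k})\beta_j)$ for $j\ge1$. This sequence reaches 1 in a moderate number of stages. For consecutive terms $\beta,\beta'$, in either order,

$$\int\frac{(\pi^\beta)^2}{\pi^{\beta'}}\le A^3\,\frac{Z(2\beta-\beta')Z(\beta')}{Z(\beta)^2}\le A_1:=CA^3.\tag{6}$$

By the Cauchy–Schwarz inequality and (4), consecutive covariances agree up to the factor $M\sqrt{A_1}$.

*Step 2: one transition.* Suppose that $\operatorname{Cov}(\pi^{\beta_j})$ is known up to the factor 2, and let $\pi=\pi^{\beta_{j+1}}$. After a linear change of variables, $I\le\operatorname{Cov}(\pi)\le A_2I$ with $A_2$ moderate. The Poincaré constant $C_\pi$ supplied by (4) is then moderate. For moderate $1/\varepsilon$, we convert a sample of $\pi^{\beta_j}$ into a sample within total variation distance $\varepsilon$ of $\pi$.

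Let $g_h$ be the density of $N(0,hI)$. Consider the chain which moves from $X$ to $Y\sim N(X,hI)$ and then to a point with density proportional to $\pi(\cdot)g_h(\cdot-Y)$. It is reversible with respect to $\pi$. If $X\sim\pi$ and $u(X)=\mathbb E[f(Y)\mid X]$, then $h|\nabla u(X)|^2\le\operatorname{Var}(f(Y)\mid X)$. Hence

$$\operatorname{Var}u\le(C_\pi/h)(\operatorname{Var}f-\operatorname{Var}u).$$

The transition operator is the map $f\mapsto u$ composed with its adjoint. Its norm on centred functions is therefore at most $(1+h/C_\pi)^{-1}$. By (6), for $h\le1$ the chain comes within $\varepsilon/2$ of $\pi$ after $t=\lceil CC_\pi h^{-1}\ln(A_1/\varepsilon)\rceil$ steps.

To implement the second half of a step, draw $n$ points from $N(Y,hI)$ and select one with probability proportional to $\pi$. Put $w(x,y)=\pi(x)/(\pi*g_h)(y)$. By Jensen's inequality, the selected point has density at least $n/(n+w(\cdot,Y))$ with respect to the desired law. So for $X\sim\pi$ the mean total variation error of a step satisfies, for every $r>0$,

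$$\varepsilon_0\le\mathbb E\min\big(1,w(X,Y)/n\big)\le\mathbb P(|Y-X|>r)+\frac1n\int\sup_{|x-y|\le r}\pi(x)\,dy.\tag{7}$$

Write $\mu^{\beta_{j+1}}=e^{-W}$ and let $z$ be its mean. Its covariance is at least $A^{-1}I$. By the fourth moment bound, every half-space $\{\langle e,y-z\rangle\ge cA^{-1/2}\}$ with $|e|=1$ has measure at least $c$. Integration by parts gives $\mathbb EW\le\min W+k$. So the convex set $\{W\le\min W+Ck\}$ meets all these half-spaces, and hence contains the ball of radius $cA^{-1/2}$ about $z$.

Take $r=cA^{-1/2}/k$. If $|x-y|\le r$, then $ky+z=kx+z'$ with $z'$ in that ball, and so $W\big(\frac{ky+z}{k+1}\big)\le W(x)+C$. The integral in (7) is therefore at most $CA$.

All laws $\pi'$ of the ideal chain satisfy $\int\pi'^2/\pi\le A_1$. By coupling and the Cauchy–Schwarz inequality, the total implementation error is at most $t\sqrt{A_1\varepsilon_0}$. For $h=r^2/(k\tau)$ the probability in (7) is at most $2ke^{-\tau/2}$, while $t$ grows linearly in $\tau$. Moderate values of $\tau$ and $n$ thus make this error at most $\varepsilon/2$.

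*Step 3: estimation.* Treat $j=0,1,\dots$ in turn. Generate each sample afresh from $\pi^0$, using the covariance estimates of the earlier stages. By (4), (6) and Chebyshev's inequality, a moderate number of samples determines the following to any inverse moderate relative accuracy: the mean of $\pi^{\beta_j}$, its covariance, and the ratio $\mathbb E e^{-(\beta_{j+1}-\beta_j)V}$ of consecutive normalizing constants. Choose $\varepsilon$ so that all samples can be coupled with exact ones with probability $0.95$. We obtain (5) for the given $p$, with $c\eta$ in place of $\eta$, with probability $0.9$.

Repeat the computation and select an answer close to a majority of the answers. This gives accuracy $\eta/2$ with any failure probability $\delta'$ for which $\ln(1/\delta')$ is moderate.

Finally, round $p$ to a grid before running the procedure, and use the same seed at all grid points. By Lemma 2.2, a mesh equal to $1/P$ divided by a moderate number suffices. The logarithm of the number of grid points is moderate, so a union bound completes the proof. □

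## 3. Approximation Properties of the Laplace Filter

The function $\Lambda^*+c_0$ is convex and has the required accuracy, but a Monte Carlo estimate of it need not be convex. We shall cover the space of $p$ by boxes adapted to $\Sigma(p)$, replace $\Lambda$ by a quadratic model on each box, and take conjugates. Convexity is then automatic. The difficulty is to ensure that only a moderate number of boxes matter at each $x$, and to find them. For this we use nearest-plane rounding [19] with shared random shifts, as in reproducible estimation [20].

Put

$$\theta=\frac1{24k},\qquad\rho=\frac{c_1}{Mk^5},\qquad\eta=\rho^3,\qquad\xi=C_1Mk^{3/2}\rho^3 .$$

The absolute constant $C_1$ is chosen large, and then $c_1$ is chosen small.

Let $U_p$ and $\hat U_p$ be the upper triangular Cholesky factors of $\Sigma(p)=U_p^TU_p$ and $\hat\Sigma(p)$. Along a path of positive definite matrices, $X=\dot UU^{-1}$ is triangular and $X+X^T=U^{-T}\dot\Sigma U^{-1}$. Hence $\|X\|\le\sqrt k\,\|U^{-T}\dot\Sigma U^{-1}\|$. Suppose that (5) holds, $p,q\in B_P$ and $\|q-p\|_p\le3\sqrt k\rho$. By Lemma 2.2(3), any two matrices $U,U'$ among $U_p,\hat U_p,U_q,\hat U_q$ then satisfy

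$$\|U'U^{-1}-I\|\le CMk\rho.\tag{8}$$

We add to the seed $T$ independent *shifts* $(a,b)$, uniform on $[0,1)^k\times[0,1)^k$. A *node* $\nu$ consists of one of these shifts and two vectors $n,z\in\mathbb Z^k$. Its steps and its centre $p_\nu$ are

$$h_j=\rho\,2^{-n_j-a_j},\qquad(p_\nu)_j=h_j(z_j+b_j).$$

Let $U$ be upper triangular with positive diagonal. The *offsets* of $(p,U)$ from $\nu$ are the $2k$ numbers

$$\log_2\frac{h_jU_{jj}}\rho,\qquad\frac{(U(p-p_\nu))_j}{h_jU_{jj}},\qquad j=1,\dots,k.$$

Let $o_\nu(p,U)$ be the largest of their absolute values.

For each shift, exactly one node has all offsets in $[-\frac12,\frac12)$. It is found by rounding, first for $n$ and then for $z_k,\dots,z_1$ in this order. We call it the node *decoded* from $(p,U)$. The same ordering shows that, for fixed $(p,U)$ and a random shift, its offsets are independent and uniform.

If $o_\nu(p,U)\le\frac12$, then $h_jU_{jj}\in[\rho/\sqrt2,\rho\sqrt2]$ and $|U(p-p_\nu)|\le\sqrt k\rho$. Suppose also that $|U(p'-p)|\le t\rho$ and $\|U'U^{-1}-I\|\le t\le\frac12$. Then $|U'_{jj}/U_{jj}-1|\le t$ and $|U'(p'-p_\nu)-U(p-p_\nu)|\le3\sqrt k\,t\rho$. Therefore

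$$|o_\nu(p',U')-o_\nu(p,U)|\le C\sqrt k\,t.\tag{9}$$

We use (9) only with $t\le C(Mk\rho+\sqrt\xi/\rho)$. By the choice of $c_1$, its right side is then less than $\theta$.

A node is *active* if $|p_\nu|\le P$ and the box

$$\Pi_\nu=\{p\mid o_\nu(p,\hat U_{p_\nu})\le\tfrac12-\theta\}$$

is nonempty. Under (5) there are finitely many active nodes. For each of them put

$$q_\nu(p)=\hat\Lambda(p_\nu)+\langle\hat m(p_\nu),p-p_\nu\rangle+\tfrac12|\hat U_{p_\nu}(p-p_\nu)|^2,$$

$$g_\nu(x)=\max_{p\in\Pi_\nu}\big(\langle p,x\rangle-q_\nu(p)\big).$$

The maximization separates in the coordinates $\hat U_{p_\nu}(p-p_\nu)$, so $g_\nu$ is explicit. It is convex, and its gradient is bounded and Lipschitz. By (5) and Lemma 2.2(3),

$$|q_\nu-\Lambda|\le\xi\quad\text{on }\Pi_\nu.\tag{10}$$

LEMMA 3.1. *For a moderate $T$, with probability at least $1-\delta$, the estimates (5) hold and the active boxes cover $B_{P/2}$.*

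*Proof.* For fixed $p$, each shift has a node with $o_\nu(p,U_p)\le\frac12-3\theta$ with probability $(1-6\theta)^{2k}\ge\frac12$. Apply a union bound over a net in $B_{P/2}$ of mesh $\rho^3/\sqrt A$, and then use (8), (9). For a moderate $T$, with probability at least $1-\delta/2$, every $p\in B_{P/2}$ has a node with $o_\nu(p,U_p)\le\frac12-2\theta$.

For this node $\|p_\nu-p\|_p\le\sqrt k\rho$. Thus $|p_\nu-p|\le\sqrt{kA\kappa}\,\rho\le P/2$. If (5) holds, then (8) and (9) give $o_\nu(p,\hat U_{p_\nu})\le\frac12-\theta$, that is, $p\in\Pi_\nu$. □

Define

$$G(x)=c_0+\frac{|x|^2}{4R^2}+\max_\lambda\Big(\sum_\nu\lambda_\nu g_\nu(x)-\frac\xi2\sum_\nu\lambda_\nu^2\Big),\tag{11}$$

where $\lambda$ ranges over the probability vectors on the active nodes. This function is strongly convex and has a Lipschitz gradient. It is evaluated as follows.

LAPLACE FILTER (LF)

1. Given $x\in B_R$, find $\tilde p\in B_P$ with $d(\tilde p,p(x))\le4\eta$.
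2. For each of the $T$ shifts, decode a node from $(\tilde p,\hat U_{\tilde p})$.
3. Apply Lemma 2.3 at those centres which lie in $B_P$, and discard the inactive nodes.
4. Return (11) with $\lambda$ restricted to the remaining nodes.

If an operation is undefined because the estimates have failed, LF returns 0.

LEMMA 3.2. *On the event of Lemma 3.1, LF has moderate cost and returns exactly $G(x)$ for every $x\in B_R$. Moreover, $|G-c_0-\Lambda^*|\le1$ on $B_R$.*

*Proof.* Consider Step 1. Put $\Psi(p)=\Lambda(p)-\langle p,x\rangle$, so that $\Psi(p)-\min\Psi=d(p,p(x))$. Since $\eta\le1/(8M)$, Lemma 2.2(3) and (5) imply

$$\Psi(q)\ge\Psi(p)+\langle\hat m(p)-x,q-p\rangle-\eta\qquad\forall q\in E_k,\ p\in B_P.$$

Run the ellipsoid method on $B_P$ with the cutting vectors $\hat m(p)-x$, and stop if one of them vanishes. On the ball of radius $\sqrt{\eta/A}$ about $p(x)$ we have $\Psi\le\min\Psi+\eta$. After a moderate number of iterations some point of this ball has been cut off. The centre responsible for that cut has $\Psi\le\min\Psi+2\eta$. So the centre with the least estimated value serves as $\tilde p$.

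By (10), $g_\nu\le\Lambda^*+\xi$ for all active $\nu$. Since $p(x)$ lies in an active box, $\max_\nu g_\nu(x)\ge\Lambda^*(x)-\xi$. This proves the last assertion.

The optimal weights in (11) have the form $\lambda_\nu=(g_\nu(x)-\tau)_+/\xi$ and do not exceed 1. Hence a node of positive weight satisfies $g_\nu(x)\ge\Lambda^*(x)-2\xi$. By (10), its box contains a point $p$ with $d(p,p(x))\le3\xi$.

By Lemma 2.2(3), both $p$ and $\tilde p$ are within $C\sqrt\xi$ of $p(x)$ in the norm $\|\cdot\|_{p(x)}$. The norms at $p(x)$, $p$ and $p_\nu$ are comparable, so $|\hat U_{p_\nu}(\tilde p-p)|\le C\sqrt\xi$. Now (8) and (9) give

$$o_\nu(\tilde p,\hat U_{\tilde p})<o_\nu(p,\hat U_{p_\nu})+\theta\le\tfrac12 .$$

Thus every node of positive weight is decoded in Step 2, and the restriction in Step 4 does not change the maximum. □

By Lemmas 2.2(1) and 3.2, $|G-F|\le3s+\frac k4\ln\kappa$ on $B_R$. In the original units this reads as follows.

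THEOREM 3.3. *Let $k\ge1$, $s\ge1$, $0<\delta<1/2$ and $F\in\mathcal F$. Each call of LF uses at most*

$$\big(ke^s\ln(2+\kappa+lR^2/\gamma)\ln(2/\delta)\big)^C$$

*evaluations and operations. With probability at least $1-\delta$, its outputs on $B_R$ are the values of a strongly convex function $G$ with Lipschitz gradient, and*

$$|G-F|\le\gamma\Big(3+\frac{k\ln\kappa}{4s}\Big)\quad\text{on }B_R.\qquad\square$$

The choice $\delta=1/N$, $s=c\ln N$ proves the upper estimate in Theorem 1.3.

## 4. Staircases and the Lower Estimate for Bounded Condition Numbers

In Sections 4 and 5 we rescale so that $\gamma=l=1$ and $L=\kappa$.

ASSUMPTION 4.1. *The hypotheses of Theorem 1.3 hold. An $N$-point filter is given which, for every $F\in\mathcal F$, satisfies (3) and $|G-F|\le D$ on $B_R$ with probability at least $1-1/N$.* □

Take $F(0)=1$ and $F(z)=|z|^2/2-1$ for $z\ne0$. Applying (3) to points $\pm v$ with $v\to0$ gives

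$$D\ge1/2.\tag{12}$$

To go further we compare three calls of the filter, at $x$ and $x\pm v$. We arrange that the three calls see three different functions, and that the two outer functions are lower than the middle one by almost 2. By (3), the output can follow this drop only by 1. So the error $G-F$ must increase, and we make these increases accumulate.

DEFINITION 4.2. A *view* is a pair consisting of a point and a function. A *step* consists of jointly distributed random views $(x,f)$, $(x^+,f^+)$, $(x^-,f^-)$ and a random function $H$ with the following properties:

(a) $x=(x^++x^-)/2$, and the *gain* $\Delta=f(x)-\frac12\big(f^+(x^+)+f^-(x^-)\big)$ is at most 2;

(b) with probability at least $1-1/N$, we have $H\in\mathcal F$ and $x^\pm\in B_R$;

(c) if $(y,g)$ is one of the three views and the point $z$ is a measurable function of that view, then $\mathbb P(H(z)\ne g(z))\le N^{-2}$.

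A *staircase of length $m$* is a sequence of $m$ steps with $\sum\mathbb E\Delta\ge3m/2$, in which the view $(x^\pm,f^\pm)$ of each step, taken with a fair random sign, has the law of the view $(x,f)$ of the next step. □

LEMMA 4.3. *If there is a staircase of length $m$ with $1\le m\le N/1000$, then $D\ge m/5$.*

*Proof.* We may assume that the filter stops within $N$ evaluations on any function, and that it returns 0 outside $B_R$. Let $G^g$ denote its output on $g$, the seed being independent of the step. Let $e(y,g)$ be $G^g(y)-g(y)$ truncated to $[-D,D]$.

For a fixed seed, the points queried in computing $G^g(y)$ are functions of the view $(y,g)$. By (c), $H$ agrees with $g$ at these points and at $y$, except with probability $2/N$. When it does, $G^H(y)=G^g(y)$.

Hence, outside an event of probability $8/N$, this holds for all three views, (b) holds, and the filter succeeds on $H$. Then (3), applied to $G^H$, gives

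$$e(x,f)-\tfrac12\big(e(x^+,f^+)+e(x^-,f^-)\big)+\Delta\le1 .$$

On the exceptional event the left side is at most $2D+2$. Take expectations and sum over the steps. The terms containing $e$ telescope, and we get

$$-2D+\frac{3m}2\le m+\frac{8m}N(2D+2).$$

Since $1\le m\le N/1000$, it follows that $D\ge m/5$. □

LEMMA 4.4. *For a small absolute constant $c_2$, there is a staircase of length*

$$m=\Big\lfloor\frac{c_2k}{\ln N}\cdot\frac{\kappa-1}{\kappa+1}\Big\rfloor,$$

*provided that $m\ge1$.*

*Proof.* Put

$$\lambda=\frac{\kappa+1}2,\qquad r^2=\frac1{5\lambda},\qquad\varrho^2=\frac{kr^2}{100\ln N},\qquad\psi(t)=(1-t)_+^2 .$$

Since $m\ge1$, we have $\ln N\le c_2k$ and $\varrho\ge2r$. Also

$$mr^2/\varrho^2\le100c_2\,\frac{\kappa-1}{\kappa+1}.\tag{13}$$

Define

$$f_{j,x}(z)=\lambda|z|^2/2-1.8\,j\,\psi(|z-x|^2/\varrho^2).$$

Let $x_0$ have density proportional to $e^{-|x|/r}$. Let $x_{j+1}=x_j+v_j$, where the $v_j$ are independent and uniform on the sphere of radius $r$. In step $j$, $0\le j<m$, take

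$$x=x_j,\qquad x^\pm=x_j\pm v_j,\qquad f=f_{j,x},\qquad f^\pm=f_{j+1,x^\pm}.$$

The gain is $1.8-\lambda r^2/2=1.7$. Let $H(z)$ be the value given by the view whose point is nearest to $z$, with ties resolved in favour of $x$.

To check (b), let $d(z)$ be the distance from $z$ to the segment $[x^-,x^+]$, and put

$$\phi(z)=\lambda|z|^2/2-1.8\,j\,\psi(d(z)^2/\varrho^2)-0.9 .$$

The squared distance to the nearest of the three points exceeds $d^2$ by at most $r^2/4$. So (13) gives $|H-\phi|\le0.9+0.9mr^2/\varrho^2\le1$. The gradient of $\psi(d^2/\varrho^2)$ is Lipschitz with constant $12/\varrho^2$, and $1.8\cdot12\,m/\varrho^2\le(\kappa-1)/2$ by (13). Thus $\phi$ is 1-strongly convex with $\kappa$-Lipschitz gradient.

The minimizer of $\phi$ is either the origin or a point within $\varrho$ of the segment. We have $|x_0|\le4kr$ except with probability $e^{-k}\le1/N$. In that case the minimizer and $x^\pm$ lie in $B_{7kr}\subset B_R$.

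To check (c), let $(y,g)$ be one of the views. It is determined by $y$. If $H(z)\ne g(z)$, then $|z-y|\le2\varrho$ and $|\langle z-y,v_j\rangle|\ge r^2/2$. The logarithm of the density of $x_j$ is $1/r$-Lipschitz, so the law of $v_j$ given $y$ is at most $e^2$ times the uniform law. By the spherical cap estimate, the probability in (c) is at most

$$2e^2\exp\big(-kr^2/(32\varrho^2)\big)\le N^{-2}.\qquad\square$$

Lemmas 4.3 and 4.4, together with (12), prove the lower estimate in (2) when $\kappa$ is bounded by an absolute constant.

## 5. The Lower Estimate for Large Condition Numbers

The length in Lemma 4.4 stays bounded as $\kappa\to\infty$. To obtain longer staircases we construct convex functions with a tree of nested, almost flat faces. From a face, the filter cannot guess which subface has been lowered. From a subface, it cannot find the rest of the parent face.

Let $K_0$ be a large absolute constant. Set

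$$K=\max\{K_0,\ \ln\kappa,\ N^{264/k}\},\quad n=\Big\lceil\frac{12\ln N}{\ln K}\Big\rceil,\quad J=\Big\lfloor\frac{\ln\kappa}{33\ln K}\Big\rfloor,\quad S=K^{4J}.$$

ASSUMPTION 5.1. *$J\ge1$.* □

Since $k\ge11$ and $\ln K\le24\ln N$, we have

$$11n\le k,\qquad n\le\frac{36\ln N}{\ln K},\qquad K^{n/4}\ge N^3,\qquad J\le K,\qquad2S^8\le\kappa.\tag{14}$$

We first construct $J$ steps in dimension $11n$.

**The functions.** Vectors will consist of $n$ blocks, and products are taken blockwise. We use the norm $\|w\|^2=n^{-1}\sum_i|w_i|^2$ and the corresponding real inner product. Let

$$\mathcal E=(\mathbb C\times\mathbb R\times\mathbb C^2\times\mathbb C^2)^n.$$

A *site* is a pair $y=(u,a)$ with $u\in\mathbb C^n$, $|u_i|\le2$ for all $i$, and $a\in(\mathbb C^2)^n$. Its image in $\mathcal E$ is

$$\chi(y)=(u_i,\ |u_i|^2,\ a_i,\ \bar u_ia_i)_{i\le n}.$$

A *line* is a map $\ell(u)=\alpha+\beta u$ with $\alpha,\beta\in(\mathbb C^2)^n$. For $p\in\mathcal E$, let $\ell_p$ be the line for which $2\alpha_i,2\beta_i$ are the last two components of $p_i$. Completing the square gives

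$$\langle p,\chi(y)\rangle-\|a\|^2=q_p(u)-\|a-\ell_p(u)\|^2,\tag{15}$$

where $q_p$ is a quadratic function of $u$ alone.

For a finite set $Y$ of sites and $0\le t\le2J$, define

$$h_{Y,t}(p)=\max_{y=(u,a)}\big(\langle p,\chi(y)\rangle-\|a\|^2+t\,\mathbf 1_Y(y)\big),$$

$$f_{Y,t}(z)=\max_p\Big(\langle p,z\rangle-h_{Y,t}(p)-\frac{\|p\|^2}{2S^5}\Big)+\frac{\|z\|^2}{2S^3}.\tag{16}$$

The first maximum is over all sites, and it is finite by (15). The maximizer in (16) is unique.

The function $f_{Y,t}$ is $S^{-3}$-strongly convex, and its gradient is $(S^5+S^{-3})$-Lipschitz. It decreases when $Y$ or $t$ increases, and $f_{Y,t+2}\ge f_{Y,t}-2$. If $Y=\varnothing$ or $t=0$, it equals one fixed function $f_\varnothing$. The choices $p=0$ and $y=(0,0)$ give, respectively,

$$f_{Y,t}(z)\ge\frac{\|z\|^2}{2S^3}-2J,\qquad f_{Y,t}(0)\le0.\tag{17}$$

Call a site $(u,a)$ *close* to a line $\ell$ if $\|a-\ell(u)\|^2<2J$.

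LEMMA 5.2. *Let $p$ be the maximizer in (16) for $f_{Y,t}(z)$. If no site of a finite set $Y'$ is close to $\ell_p$, then $f_{Y\cup Y',t}(z)=f_{Y,t}(z)$.*

*Proof.* By (15), a site $(u,a)\in Y'$ contributes at most $q_p(u)$ to $h_{Y\cup Y',t}(p)$. The site $(u,\ell_p(u))$ contributes at least this much to $h_{Y,t}(p)$. So these two values of $h$ coincide, and $f_{Y\cup Y',t}(z)\ge f_{Y,t}(z)$. The reverse inequality follows from monotonicity. □

**The tree.** Choose a symmetric set $\mathcal C=-\mathcal C$ in the torus $\{\zeta\in\mathbb C^n\mid|\zeta_i|=1\ \forall i\}$ such that $\frac12K^{n/4}\le|\mathcal C|\le K^{n/4}$ and any two distinct elements satisfy

$$|\zeta_i-\zeta_i'|\ge1/K\quad\text{for at least }n/2\text{ indices }i.\tag{18}$$

This can be done greedily in pairs $\pm\zeta$, because each element excludes at most the fraction $2^nK^{-n/2}$ of the torus.

The vertices of level $j$, $0\le j\le J$, are the words $w\in\mathcal C^j$. Each vertex carries a point $u_w\in\mathbb C^n$ and a random line $\ell_w$ with slope $\beta_w$. At the root $o$ we put $u_o=0$. The coefficients of $\ell_o$ have density proportional to

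$$\exp\Big(-S^{-1}\sum_i(|\alpha_i|+|\beta_i|)\Big).\tag{19}$$

Let $\sigma_j=K^{-4j}$. For $w$ of level $j<J$ and $\zeta\in\mathcal C$, put

$$u_{w\zeta}=u_w+\sigma_j\zeta,\qquad\ell_{w\zeta}(u)=\ell_w(u)+g_{w\zeta}\,(u-u_{w\zeta})/\sigma_{j+1}.\tag{20}$$

The blocks of $g_{w\zeta}$ are independent and uniform in the ball of radius $1/8$ in $\mathbb C^2$. We require $g_{w(-\zeta)}=-g_{w\zeta}$. Otherwise these vectors are independent of each other and of $\ell_o$.

A leaf $w$ defines the site $(u_w,\ell_w(u_w))$. For any vertex $w$, let $Y_w$ be the set of sites defined by the leaves of its subtree. Let $w$ have level $j$ and let $(u,a)\in Y_w$. By (20), $a-\ell_w(u)$ is a sum of at most $J$ independent centred terms whose blocks have length at most $1/4$. Thus, for all $i$,

$$|(u-u_w)_i|\le2\sigma_j,\qquad|(a-\ell_w(u))_i|\le J/4,\qquad\mathbb E\|a-\ell_w(u)\|^2\le J/16.\tag{21}$$

Put $a_w=\ell_w(u_w)$ and $\tau_j=\sum_{j\le i<J}\sigma_i^2$. The *view at $w$* is $(x_w,f_w)$, where, blockwise,

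$$x_w=\big(u_w,\ |u_w|^2+\tau_j,\ a_w,\ \bar u_wa_w+\tau_j\beta_w\big),\qquad f_w=f_{Y_w,2j}.$$

We have $a_{w(\pm\zeta)}=a_w\pm\sigma_j\beta_w\zeta$ and $\beta_{w(\pm\zeta)}=\beta_w\pm g_{w\zeta}/\sigma_{j+1}$. Since $|\zeta_i|=1$ and $\tau_j=\sigma_j^2+\tau_{j+1}$, it follows that

$$x_w=\tfrac12\big(x_{w\zeta}+x_{w(-\zeta)}\big).\tag{22}$$

In particular, $x_w$ is the average of $\chi(y)$ over the leaves of its subtree.

**The steps.** In step $j$, $0\le j<J$, choose $w\in\mathcal C^j$ and $\zeta\in\mathcal C$ uniformly and independently of the lines. The three views are those at $w$, $w\zeta$ and $w(-\zeta)$.

Say that $z\in\mathcal E$ *belongs* to a child $b$ of $w$ if $f_b(z)<f_\varnothing(z)$ and

$$f_{Y_b,2j}(z)=f_w(z),\qquad f_{b'}(z)=f_\varnothing(z)\ \text{ for all other children }b'.\tag{23}$$

A point belongs to at most one child. Put $H(z)=f_b(z)$ if $z$ belongs to $b\in\{w\zeta,w(-\zeta)\}$, and $H(z)=f_w(z)$ otherwise. Then

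$$f_w-2\le H\le f_w.\tag{24}$$

Every child satisfies $f_b\ge f_w-2$. Together with (22) and the convexity of $f_w$, this gives property (a).

LEMMA 5.3. *These steps have property (c).*

*Proof.* First let $z$ be a function of the view at $w$. Then $\zeta$ is independent of $z$ and of the child to which $z$ belongs, if there is one. Hence

$$\mathbb P(H(z)\ne f_w(z))\le2/|\mathcal C|\le N^{-2}.$$

Now let $z$ be a function of the view at $b=w\zeta$. The other child is symmetric. We claim that (23) implies $H(z)=f_b(z)$. This is clear if $f_b(z)<f_\varnothing(z)$. Otherwise $z$ belongs to no child, and $H(z)=f_w(z)=f_{Y_b,2j}(z)$ lies between the equal numbers $f_b(z)$ and $f_\varnothing(z)$.

Consider the two lines $\ell_p$ given by the maximizers for $f_\varnothing(z)$ and for $f_{Y_b,2j}(z)$. By Lemma 5.2, (23) holds unless, for some sibling $b'$ of $b$, a site of $Y_{b'}$ is close to one of these lines.

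Condition on the word $b$, on $\ell_b$, and on the vectors $g$ strictly below $b$. These data determine the view at $b$, the point $z$ and both lines. We show that they say little about $g=g_b$.

Given only the word $b$, the line $\ell_w$ is independent of $g$, and its density is a mixture of translates of (19). By (20), passing from $\ell_b$ to $\ell_w$ changes each $\alpha_i$ by at most $S/4$ and each $\beta_i$ by at most $S/8$. This changes the density by a factor between $e^{-3n/8}$ and $e^{3n/8}$. By Bayes' formula, the conditional law of $g$ is at most $e^n$ times its original uniform law.

Fix one of the two lines, say $\ell$, and a sibling $b'=w\zeta'$. Write $\ell_b(u)-\ell(u)=\alpha'+\beta'u$. Choose unit vectors $e_i\in\mathbb C^2$ with $e_i^*\beta_i'=0$. For every $(u,a)\in Y_{b'}$, (20) and (21) give

$$a-\ell(u)=\alpha'+\beta'u-K^4(\zeta'-\zeta)g+\epsilon,\qquad\|\epsilon\|\le J/4+1/4.$$

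Multiplying the $i$th block by $e_i^*$ removes the term $\beta'u$. So, if any site of $Y_{b'}$ is close to $\ell$, then

$$\big\|\big(e_i^*\alpha_i'-K^4(\zeta_i'-\zeta_i)\,e_i^*g_i\big)_{i\le n}\big\|\le\sqrt{2J}+J/2\le2K .$$

At most $n/4$ entries of this vector exceed $4K$ in modulus. By (18), there are then at least $n/4$ indices for which $e_i^*g_i$ lies in a prescribed disc of radius $4K^{-2}$. Under the uniform law these events are independent, and each has probability at most $CK^{-4}$.

Sum over the sets of indices, the siblings and the two lines. If $K_0$ is large enough, (23) fails with probability at most

$$2K^{n/4}\cdot e^n2^n(CK^{-4})^{n/4}\le K^{-n/4}\le N^{-2}.\qquad\square$$

LEMMA 5.4. *The expected gains of the $J$ steps add up to at least $3J/2$.*

*Proof.* The sum telescopes to $\mathbb E\big(f_o(x_o)-f_w(x_w)\big)$, where $w$ is a uniform leaf. Let $y=(u,a)$ be its site. Then $x_w=\chi(y)$, and using $y$ in the definition of $h$ gives

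$$f_w(x_w)\le\|a\|^2-2J+\frac{\|\chi(y)\|^2}{2S^3}.$$

Let $\ell_o(u)=\alpha+\beta u$, and let $p$ have the blocks $(-2\beta_i^*\alpha_i,\,-|\beta_i|^2,\,2\alpha_i,\,2\beta_i)$. Then $\ell_p=\ell_o$ and $q_p$ is constant. Use this $p$ in (16), and recall that $x_o$ is the average of $\chi(y)$. By (15),

$$\mathbb Ef_o(x_o)\ge\mathbb E\Big(\|a\|^2-\|a-\ell_o(u)\|^2-\frac{\|p\|^2}{2S^5}\Big).$$

By (19) and (21), $\mathbb E\|p\|^2\le CS^4$ and $\mathbb E\|\chi(y)\|^2\le CS^2$. The sum is therefore at least $2J-J/16-C/S\ge3J/2$. □

LEMMA 5.5. *Under Assumption 5.1 there is a staircase in $E_k$ of length $k'J$, where $k'=\lfloor k/(11n)\rfloor$.*

*Proof.* Identify $\mathcal E$, equipped with the norm $S^{-3/2}\|\cdot\|$, with $E_{11n}$. By (14), every $f_{Y,t}$ becomes 1-strongly convex with $\kappa$-Lipschitz gradient.

Split $E_k$ orthogonally into $k'$ such spaces and a remainder. Place an independent copy of the construction in each of the $k'$ spaces. On the remainder use the point 0 and the function $|z|^2/2$. A view in $E_k$ is formed by concatenating the points and adding the functions.

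Perform the $J$ steps in the first copy, then those in the second copy, and so on. A finished copy stays at a uniform leaf, and a copy not yet started stays at its root. These inactive copies contribute the same convex summands to $f$, $f^\pm$ and $H$. So (a) is preserved, and (c) follows from Lemma 5.3 by conditioning on them. The laws of consecutive steps match, and Lemma 5.4 gives the required total gain.

It remains to check (b). By (24), $|H-(f-1)|\le1$. By (17), the minimizer of $f$ has squared norm at most $4k'J\le R^2$.

In each copy, the variable $S^{-1}\sum_i(|\alpha_i|+|\beta_i|)$ for the root line has the gamma distribution with shape $8n$. It exceeds $nK$ with probability at most $2^{8n}e^{-nK/2}\le N^{-2}$. When it does not, (21) gives $\|\chi(y)\|^2\le CnK^2S^2\le nS^3$ for all leaves, and the same bound follows for all $x_w$. Since $k'\le N$, with probability at least $1-1/N$ all three points have squared norm at most $k'n\le R^2$. □

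THEOREM 5.6. *Under Assumption 4.1, $\;D\ge c\,(1+k\ln\kappa/\ln N)$.*

*Proof.* If $J\ge1$, then by (14)

$$\frac N{1000}\ge k\ln\kappa\ge k'J\ge\frac k{22n}\cdot\frac{\ln\kappa}{66\ln K}\ge\frac{ck\ln\kappa}{\ln N}.$$

The assertion follows from Lemmas 4.3, 5.5 and (12).

If $J=0$, then $\ln\kappa<33\ln K$. When $K=N^{264/k}$, this means that $k\ln\kappa/\ln N\le C$, and (12) suffices. When $K=K_0$ or $K=\ln\kappa$, the number $\kappa$ is bounded by an absolute constant. That case was settled in Section 4. □

Theorems 3.3 and 5.6 together prove Theorem 1.3.

## 6. Conclusion

The first approach discussed in [1] can be carried out, and (2) gives its cost. With a number of operations polynomial in $k$, $\kappa$ and $\ln(lR^2/\gamma)$, one can evaluate a smooth strongly convex function within $O(k\gamma)$ of $F$. Since the approximation is uniform and fixed by the seed, it can be used under any constraints inside $B_R$ and by any number of independent solvers. No filter with the same budget improves on LF by more than a constant factor.

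The lower estimate concerns uniform approximation. It does not exclude a convex function that is far from $F$ and still has a good minimizer. It shows that guarantees obtained through uniform convex approximation are in general weaker than those of methods applied to $F$ directly, which supports the choice made in [1].

We have not optimized the constants or the degree of the polynomial in Theorem 3.3. The lower estimate covers deterministic filters, but LF uses its seed in an essential way, and we do not determine the optimal distortion of deterministic filters.

## References

1. Zavriev, S. K. (1993), On the Global Optimization Properties of Finite-Difference Local Descent Algorithms, *Journal of Global Optimization* **3**, 67–78.
2. Belloni, A., T. Liang, H. Narayanan and A. Rakhlin (2015), Escaping the Local Minima via Simulated Annealing: Optimization of Approximately Convex Functions, *Proc. COLT*; arXiv:1501.07242.
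3. Singer, Y. and J. Vondrák (2015), Information-Theoretic Lower Bounds for Convex Optimization with Erroneous Oracles, *Proc. NIPS*.
4. Risteski, A. and Y. Li (2016), Algorithms and Matching Lower Bounds for Approximately-Convex Optimization, *Proc. NIPS*.
5. Pasechnyuk-Vilensky, D., I. Pavlov, M. Takáč and A. Gasnikov, Information-Theoretic Upper Bounds for Deterministic Noise in Zeroth-Order Convex Optimization, arXiv:2306.16371 (revised version).
6. Saks, M. and C. Seshadhri (2010), Local Monotonicity Reconstruction, *SIAM J. Computing* **39**, 2897–2926.
7. Chazelle, B. and C. Seshadhri (2011), Online Geometric Reconstruction, *Journal of the ACM* **58**, Article 14.
8. Awasthi, P., M. Jha, M. Molinaro and S. Raskhodnikova (2012), Limitations of Local Filters of Lipschitz and Monotone Functions, ECCC Report TR12-075.
9. Kerger, P., M. Molinaro, H. Jiang and A. Basu (2024), A Universal Transfer Theorem for Convex Optimization Algorithms Using Inexact First-Order Oracles, *Proc. ICML*; arXiv:2406.00576.
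10. Bubeck, S. and R. Eldan (2015), The Entropic Barrier: A Simple and Optimal Universal Self-Concordant Barrier, *Proc. COLT*.
11. Borell, C. (1974), Convex Measures on Locally Convex Spaces, *Arkiv för Matematik* **12**, 239–252.
12. Kannan, R., L. Lovász and M. Simonovits (1995), Isoperimetric Problems for Convex Bodies and a Localization Lemma, *Discrete and Computational Geometry* **13**, 541–559.
13. Brascamp, H. J. and E. H. Lieb (1976), On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, *Journal of Functional Analysis* **22**, 366–389.
14. Nesterov, Yu. and A. Nemirovskii (1994), *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia.
15. Applegate, D. and R. Kannan (1991), Sampling and Integration of Near Log-Concave Functions, *Proc. STOC*.
16. Lovász, L. and S. Vempala (2006), Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization, *Proc. FOCS*.
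17. Chen, Y., S. Chewi, A. Salim and A. Wibisono (2022), Improved Analysis for a Proximal Algorithm for Sampling, *Proc. COLT*.
18. Kook, Y., S. Vempala and M. Zhang (2024), In-and-Out: Algorithmic Diffusion for Sampling Convex Bodies, *Proc. NeurIPS*.
19. Babai, L. (1986), On Lovász' Lattice Reduction and the Nearest Lattice Point Problem, *Combinatorica* **6**, 1–13.
20. Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell (2022), Reproducibility in Learning, *Proc. STOC*.
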